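\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the computational and statistical limits of\\ over-parameterized matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Factorized Gradient Descent (FGD) for completing a $d\times d$ positive semidefinite matrix of rank $r$ from a random fraction $p$ of its entries, when the rank is over-specified by one. In matrix sensing, an extra column only slows FGD down to the rate $1/t$. We show that in matrix completion it destroys exact recovery, even without noise, and we determine by how much. Let $t_\star=\exp(c_\star\sqrt{pd/\log d})$, where $c_\star\approx1.281$ is an explicit constant. For $p=d^{-\theta}$ with $0<\theta<1$, randomly initialized FGD with step size $\eta$ has error $(1+o(1))/(2\eta t)$ until $t=t_\star^{1+o(1)}$. At that time the extra column loses its incoherence. For $\theta<1/2$, FGD then converges to a wrong completion, which fits every observed entry and has error $t_\star^{-1+o(1)}$. The constant $c_\star$ does not depend on the target matrix, the step size or the scale of the initialization.
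\end{abstract}

\section{Introduction}

Let $X^*\in\R^{d\times d}$ be positive semidefinite of rank $r$. In matrix completion we observe $A\circ X^*$, where $A$ is symmetric with independent Bernoulli$(p)$ entries on and above the diagonal. A standard approach is to choose a rank $k$ and minimize
\[
L(F)=\frac1{4p}\|A\circ(FF^\top-X^*)\|_F^2,\qquad F\in\R^{d\times k},
\]
by Factorized Gradient Descent (FGD):
\begin{equation}\label{fgd}
F_{t+1}=F_t-\eta R_tF_t,\qquad R_t=p^{-1}A\circ E_t,\qquad E_t=X_t-X^*,\qquad X_t=F_tF_t^\top .
\end{equation}
Since $r$ is rarely known, one often takes $k>r$.

Zhuo, Kwon, Ho and Caramanis \cite{ZKHC} asked what this costs if FGD is run forever. For matrix sensing, they showed that the extra columns slow the convergence to $1/t$, and that recovery is still exact without noise. They suggested that the analysis should carry over to matrix completion, which has the same population gradient.

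There is an evident obstacle. When $k>r$, the loss has wrong global minimizers, such as $X^*+e_ie_i^\top$ for an unobserved entry $(i,i)$. But these are localized, and gradient descent is known for keeping its iterates incoherent without any regularizer \cite{MWCC,MF}. This leaves two questions.

\emph{In over-parameterized matrix completion, (1) for how long does FGD follow its population dynamics, and (2) what error does it reach in the end?}

\medskip\noindent\textbf{Contribution.}
We answer both questions for $k=r+1$, with the exact constant in the exponent. FGD follows the population rate for $\exp((c_\star+o(1))\sqrt{pd/\log d})$ iterations. Then a few coordinates of the extra column suppress their neighbors in the observation graph. When $p$ is polynomially larger than $d^{-1/2}$, we prove that the error then stops decreasing. Accuracy $\varepsilon$ therefore costs about $0.305\,d\log d\,\log^2(1/\varepsilon)$ noiseless samples in this range.

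\subsection{Related Work}

\paragraph{Works related to matrix completion.}
Convex relaxation recovers an incoherent matrix exactly \cite{CR}. For $k=r$, the landscape is benign after adding an incoherence penalty \cite{GLM,GJZ}, and unregularized FGD converges linearly from a spectral initialization \cite{MWCC}. Kim and Chung \cite{KC} treat small random initialization for $k=r=1$.

The closest work is by Ma and Fattahi \cite{MF}. They allow any $k\ge r$ and use an aligned initialization whose size shrinks with the target accuracy $\varepsilon$. They show that a suitable iterate has error $\varepsilon$ when $pd\gtrsim\log^2d\,\log^6(1/\varepsilon)$, for fixed rank, coherence and condition number. Their experiments show a final error that depends on $p$ when $k>r$. We know of no earlier lower bound on this error, and of no description of the limit of FGD.

\paragraph{Works related to over-parameterized FGD.}
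For sensing, the sublinear rate of \cite{ZKHC} is matched by a lower bound \cite{XDD} and has been extended to asymmetric matrices \cite{CZZ}. The quartic growth behind it is studied in \cite{DDJ,Ding}. Our splitting of the factor is that of \cite{SS}, and our reduced dynamics lives on a ravine in the sense of \cite{DDJ}.

\paragraph{Leave-one-out analysis and competitive dynamics.}
We use leave-one-out sequences as in \cite{MWCC}, indexed by a net as in \cite{SZ}. We also use the two-trajectory argument of \cite{Jin} for saddle points and the finite-length argument of \cite{AMA}. The link between competitive dynamics on a graph and its independent sets goes back to \cite{MS,Bomze}. Mean-field descriptions of such dynamics with random interactions appear in the physics literature \cite{OD}. Here the outcome is decided by a few extreme coordinates, while the typical ones have barely moved.

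\subsection{A Motivating Calculation}

The following heuristic is not used in the proofs. Suppose that the signal has been learned, and ignore its interaction with the extra column. The squared entries $x_j$ of that column then obey $\dot x=-x\circ Ax$, up to a constant. The mean of $A$ shrinks all coordinates equally, which gives the rate $1/t$. After this common factor is removed, the equation in the time $s\approx\log t/\sqrt{pd}$ is
\[
\dot x=-x\circ Wx,\qquad W=(A-p\mathbf 1\mathbf 1^\top)/\sqrt{pd}.
\]
A large $x_i$ lowers its neighbors, and this lowers the pressure $(Wx)_i$ on $x_i$ itself. To first order $(\log x_i)''=x_i$, an equation that blows up in finite time. Under a Gaussian initialization, some rows have $x_i$ of order $\log d$ and $-(Wx)_i$ of order $\sqrt{\log d}$. They blow up at $s\asymp1/\sqrt{\log d}$.

\subsection{Organization}
Section 2 states the theorem. Section 3 derives it from six lemmas, and Section 4 discusses its scope. The lemmas are proved in the appendices.

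\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The symbol $\circ$ is the entrywise product, and $v^2=v\circ v$. If $u,z\in\R^{d\times r}$ have rows $u_j,z_j$, then $v\circ u$ has rows $v_ju_j$, and $z\cdot u$ is the vector with entries $z_j\cdot u_j$. Put
\[
D=pd,\qquad \eps=D^{-1/2},\qquad \ell=\sqrt{\log d}.
\]
The columns of $W=\eps(A-p\mathbf 1\mathbf 1^\top)$ are $w_l$. The matrix $W^I$ is $W$ with the rows and columns in $I$ set to zero. Let $N_i=\{j\ne i:A_{ij}=1\}$. A set $S$ is \emph{independent} if $A_{ij}=0$ for all $i,j\in S$, including $i=j$.

Limits are taken as $d\to\infty$. The constants $c,C$ do not depend on $d$, and $\tO$ hides powers of $\log d$. All lemmas hold with probability tending to one.

\section{Main Result}

\begin{assumption}\label{ass}
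Let $X^*=U\Sigma U^\top$ with $U^\top U=I_r$ and $\|U\|_{2,\infty}^2\le\mu r/d$, where $\Sigma\succ0$ and $\|\Sigma\|=1$. Let $k=r+1$, $p=d^{-\theta}$ and
\[
F_0=US_0+\alpha G/\sqrt d ,
\]
where $G\in\R^{d\times k}$ is standard Gaussian and independent of $A$. The quantities $r$, $\mu$, $\Sigma$, $\theta\in(0,1)$, $\alpha\in(0,1]$, $\eta\in(0,1/100]$ and $S_0\in\R^{r\times k}$, with $\|S_0\|\le1$, do not depend on $d$.
\end{assumption}

The choice $S_0=0$ is the usual random initialization. The choice $S_0=[\Sigma^{1/2},0]$ with small $\alpha$ starts FGD inside the basin used in \cite{ZKHC}.

To define the constant, consider the planar system
\begin{equation}\label{toda}
\xi'=\tfrac12 b\,\xi,\qquad b'=\xi^2 .
\end{equation}
It conserves $\xi^2-b^2/2$. Hence its blow-up time from $(\xi,b)$ is
\[
\cT(\xi,b)=\int_b^\infty\frac{dy}{\xi^2+(y^2-b^2)/2},
\]
with $\cT=\infty$ if the denominator vanishes on $[b,\infty)$. The function $\cT$ is continuous into $(0,\infty]$, homogeneous of degree $-1$, and nonincreasing in $|\xi|$ and in $b$. Define
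\[
c_\star=\min\Big\{\cT(\xi,b):\ \frac{\xi^2}2+\frac{b^2}6\le1\Big\}\approx1.281,
\qquad t_\star=\exp\Big(c_\star\sqrt{\frac{pd}{\log d}}\Big).
\]

\begin{theorem}[Main result]\label{main}
Under Assumption \ref{ass} there is $c>0$ such that, for every fixed $\delta\in(0,1)$, the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Uniformly for $\log^2d\le t\le t_\star^{1-\delta}$,
\[
\|E_t\|=\frac{1+o(1)}{2\eta t},\qquad \|E_t\|_\infty\le C_\delta\frac{\log d}{d}\,\|E_t\| .
\]
\item[(b)] For some $t\in[t_\star^{1-\delta},t_\star^{1+\delta}]$ we have $\|E_t\|_\infty\ge d^{c-1}\|E_t\|$.
\item[(c)] If $\theta<1/2$, then $F_t$ converges to a point of zero loss, and $X_t\to X^*+qq^\top$. The vector $q$ has at most $3p^{-1}\log d$ nonzero entries, and
\[
t_\star^{-1-\delta}\le\|q\|^2\le t_\star^{-1+\delta}.
\]
Moreover $\|E_t\|\ge t_\star^{-1-\delta}$ for all $t\ge0$, and $\|E_t\|\le t_\star^{-1+\delta}$ for all $t\ge t_\star$.
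\end{enumerate}
\end{theorem}

We make three remarks.

\smallskip\noindent
\textit{(1) Sensing and completion agree until time $t_\star^{1+o(1)}$.}
Part (a) confirms the rate suggested in \cite{ZKHC} for a stretched-exponentially long time. Part (c) shows that their exact recovery guarantee does not transfer. No stopping rule improves the exponent of the final error.

\smallskip\noindent
\textit{(2) Implicit regularization has a finite lifetime.}
By (a), the error stays spread over the entries of the matrix, with the coherence of a Gaussian vector. By (b), this ends at a sharply defined time, at every polynomial sampling rate.

\smallskip\noindent
\textit{(3) The sample size must grow with the accuracy.}
Let $n=pd^2/2$, and let $\varepsilon$ be the final error. In the range of (c),
\[
n=\Big(\frac1{2c_\star^2}+o(1)\Big)\,d\,\log d\,\log^2\frac1\varepsilon .
\]
With the correct rank, the sample size does not depend on $\varepsilon$ \cite{MF}.

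\section{Proof of the main result}

Let $P=I-UU^\top$ and $u=\sqrt d\,U\Sigma^{1/2}$, so that the rows of $u$ are bounded. When $X=FF^\top$ is close to $X^*$, the matrix $U^\top F$ has a unit null vector $n_F$, unique up to sign. The \emph{extra column} is $T=Fn_F$. It satisfies $U^\top T=0$. With $\tau=\|T\|^2$, $\hat T=T/\sqrt\tau$ and $Z=EU$, we have
\begin{equation}\label{schur}
X=(U\Sigma+Z)(\Sigma+U^\top Z)^{-1}(U\Sigma+Z)^\top+TT^\top,\qquad \|E\|\ge\tau .
\end{equation}

\subsection{Population analysis}

Fix a large constant $C_1$ and let $t_1=\lceil d^{C_1}\rceil$. Up to time $t_1$, FGD behaves as it would with the population gradient.

\begin{lemma}[Population phase]\label{pop}
Theorem \ref{main}(a) holds for $\log^2d\le t\le t_1$, and $\tau_t=(1+o(1))/(2\eta t)$ in this range. Also $\|E_t\|\ge c/t_1$ for all $t\le t_1$. The vector $v^0=\sqrt d\,\hat T_{t_1}$ has two properties.
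\begin{enumerate}
\item[(a)] $\|v^0-g\|_\infty=\tO(\eps)$, where $g=G\nu$ for some unit vector $\nu$.
\item[(b)] For each $l$, there is a family of $e^{O(\log^2d)}$ vectors, determined by $G$ and $W^{\{l\}}$, that contains a vector $v^l$ with $\|v^0-v^l\|=\tO(\eps)$.
\end{enumerate}
\end{lemma}

After time $t_1$, the signal is a function of the extra column up to a negligible error. For $v\in\R^d$, let $\hat E(v)=vv^\top+uz^\top+zu^\top$, where $z$ minimizes the Frobenius norm of $A\circ\hat E(v)$. Equivalently, $(A\circ\hat E(v))u=0$.

\begin{lemma}[Reduction]\label{red}
For $t\ge t_1$, as long as $\tau_t\le d/t_1$,
\[
\|R_tU\|+\|E_t-\hat E(T_t)\|\le d^C\tau_t^2,\qquad \|E_t\|\le d^C\tau_t,\qquad
\|T_{t+1}-T_t+\eta R_tT_t\|\le d^C\tau_t^{5/2}.
\]
Here $C$ does not depend on $C_1$.
\end{lemma}

Both lemmas are proved in Appendix A. Now interpolate $T_t$ linearly in $t$. For a function $m$ chosen below, define $\lambda$, $s$ and $v$ by
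\[
\frac{d}{dt}\frac1\lambda=2\eta m,\qquad \frac{ds}{dt}=2\eta\eps\lambda,\qquad T=\sqrt{\lambda/d}\;v,
\]
with $\lambda=\tau_{t_1}$ and $s=0$ at $t=t_1$. Dots denote derivatives in $s$. By Lemma \ref{red}, $v(0)=v^0$ and, while $\|v\|\le d$,
\begin{equation}\label{ode}
2\dot v=\sqrt D\,m\,v-\eps\,(A\circ\hat E(v))\,v+O(d^{-10}),\qquad u^\top v=0 .
\end{equation}
As long as $m=1+o(1)$, we have
\begin{equation}\label{clock}
\lambda=\frac{1+o(1)}{2\eta t},\qquad \log t=(1+o(1))\sqrt D\,s+O(\log d).
\end{equation}

\subsection{Finite sample analysis}

Choose a large constant $M$, then a small $\gamma>0$ depending on $M$ and $\theta$, and put $\Lambda=d^{M\gamma}$. It suffices to treat $\delta$ small in terms of $\gamma$. Row $j$ will follow \eqref{toda} from the initial point
\[
(\xi_j^0,b_j^0)=\big(g_j,\,-(Wg^2)_j\big)/\ell .
\]
Let $\cT_j=\cT(\xi_j^0,b_j^0)$ and $B=\{j:\cT_j\le c_\star+3\delta\}$.

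\begin{lemma}[Extreme rows]\label{ext}
Uniformly over unit vectors $\nu$, all rows satisfy $(\xi_j^0)^2/2+(b_j^0)^2/6\le1+o(1)$, and $\min_j\cT_j=c_\star+o(1)$. The set $B$ is independent and $|B|\le d^\gamma$.
\end{lemma}

\begin{lemma}[Blow-up time]\label{blow}
Take $m=\|v\|^2/d$, and let $s_1$ be the first time at which $\|v\|_\infty^2=\Lambda$. Then $|\ell s_1-c_\star|\le\delta$. On $[0,s_1]$ we have $m=1+o(1)$ and $\|\hat E(v)-vv^\top\|_\infty=o(1)$. For $\ell s\le c_\star-\delta$ we have $\|v\|_\infty\le C_\delta\ell$.
\end{lemma}

\begin{lemma}[Takeover]\label{take}
Let $\theta<1/2$, and take $m=\|v_{B^c}\|^2/d$ for $s>s_1$. There is a first time $s_2$ at which $\max_{i\in B}v_i^2=d^{1+2\gamma}$. It satisfies $s_2=s_1+o(1/\ell)$, and $m=1+o(1)$ on $[s_1,s_2]$.
\end{lemma}

\begin{lemma}[Freezing]\label{freeze}
Let $\theta<1/2$. Let $t_2$ be the iteration nearest to $s_2$, and let $\lambda_2=\lambda(s_2)$. Then $d^{-C}\lambda_2\le\|E_t\|\le d^C\lambda_2$ for all $t\ge t_2$. Moreover $F_t$ converges, and $E_t\to qq^\top$ for a vector $q$ whose support is independent.
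\end{lemma}

Lemma \ref{ext} is proved in Appendix C, and the other three in Appendix B.

\subsection{Proof of Theorem \ref{main}}

Since $c_\star>1$, equation \eqref{clock} maps the interval $|\ell s-c_\star|\le\delta+o(1)$ into $[t_\star^{1-\delta'},t_\star^{1+\delta'}]$ for some fixed $\delta'<\delta$. Also $d^C=t_\star^{o(1)}$.

By Lemma \ref{red}, $E_t=(\lambda/d)(\hat E(v)+O(d^{-10}))$ for $t_1\le t\le t_2$. Lemma \ref{blow} then gives $\|E_t\|=(1+o(1))\lambda$ and $\|E_t\|_\infty=(\lambda/d)(\|v\|_\infty^2+o(1))$ for $s\le s_1$. With Lemma \ref{pop} and \eqref{clock}, this proves (a). Taking $s=s_1$ proves (b) with $c=M\gamma/2$.

For $t_1\le t\le t_2$ we have $\lambda/2\le\|E_t\|\le d^C\lambda$ by Lemmas \ref{red}, \ref{blow} and \ref{take}. Lemma \ref{freeze} covers $t\ge t_2$. Independent sets have at most $3p^{-1}\log d$ elements by (G2) in Appendix C. This proves (c). \qed

\section{Discussion}

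We have located the time at which FGD leaves its population dynamics in over-parameterized matrix completion, and computed the exponent of its final error. Some questions remain.

\smallskip\noindent
\textbf{Why does part (c) need $\theta<1/2$?}
Under this condition, the entries observed within each neighborhood $N_i$ determine the signal on $N_i$. We use this to control the trajectory for all time. For sparser sampling we prove the loss of incoherence, but we do not identify the limit.

\smallskip\noindent
\textbf{What happens in other settings?}
The theorem treats one extra column, noiseless observations and a fixed initialization scale. It does not cover $k\ge r+2$ or asymmetric factorizations. It also does not cover initializations that shrink with the target accuracy, so it is consistent with \cite{MF}. Finally, the limit in (c) uses unobserved diagonal entries, and it is not a minimizer if the whole diagonal is known.

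\appendix

\section{Proofs for the population analysis}

We use the facts (G1)--(G3) and (R) from Appendix C. Write $R=E+\Delta$ with $\Delta=d\eps\,W\circ E$. Call a matrix with boundedly many columns \emph{flat} if its entries are $\tO(d^{-1/2})$. For vectors $a,b,c$,
\[
(W\circ ab^\top)c=a\circ W(b\circ c),\qquad \|W\circ ab^\top\|\le C\|a\|_\infty\|b\|_\infty .
\]
Separating rows from columns gives, for $I_0\subset I$,
\begin{equation}\label{rowcol}
\|(W^{I_0}-W^I)f\|\le C|I|^2\Big(\|f\|_\infty+\max_{l\in I\setminus I_0}|\langle w_l,f\rangle|\Big).
\end{equation}

\begin{lemma}\label{cubic}
Let $\Xi$ be flat. Suppose that $\|\Xi-\Xi^l\|=\tO(d^{-1/2})$ for each $l$, where $\Xi^l$ lies in a family of $e^{O(\log^2d)}$ matrices determined by $G$ and $W^{\{l\}}$. Then all columns $a,b,c$ of $\Xi$ satisfy $\|W(b\circ c)\|_\infty=\tO(1/d)$ and
\[
\|a\circ W(b\circ c)\|_\infty+\|a\circ W(b\circ c)-a^l\circ W^{\{l\}}(b^l\circ c^l)\|=\tO(d^{-3/2}).
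\]
\end{lemma}
\begin{proof}
By (R), $\langle w_l,b^l\circ c^l\rangle=\tO(1/d)$. Also $\|b\circ c-b^l\circ c^l\|=\tO(1/d)$. This gives the first claim. With \eqref{rowcol}, it also gives $\|W(b\circ c)-W^{\{l\}}(b^l\circ c^l)\|=\tO(1/d)$, and the second claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{pop}}

Let $\|Y\|_\circ=\min_H\|Y-[G,U]H\|_{2,\infty}$. By (G1),
\begin{equation}\label{flat}
\|Y\|_\infty\le C\ell\big(\|Y\|/\sqrt d+\|Y\|_\circ\big).
\end{equation}

\paragraph{Step 1: the first $C_0\log d$ iterations.}
Here $C_0$ is any constant. With $\Gamma_t=F_t^\top F_t$ and $V_t=U^\top F_t$,
\[
F_{t+1}=F_t(I-\eta\Gamma_t)+\eta U\Sigma V_t-\eta\Delta_tF_t .
\]
Define $F^l_t$ by the same recursion from $F_0$, with two changes. The matrices $\Gamma_t,V_t$ are those of the true trajectory, rounded to multiples of $d^{-10}$. The last term is computed from $F_t^l$ and $W^{\{l\}}$. While $\|F_t\|\le2$, there are only $e^{O(\log^2d)}$ possible rounded sequences. So $F^l_t$ lies in a family of the kind required by Lemma \ref{cubic}.

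Assume inductively that $\|F_t\|\le2$, and that $\|F_t\|_\circ$ and all $\|F_t-F_t^l\|_F$ are at most $d^{-1/2}$. Then $[U,F_t]$ is flat and $\|\Delta_t\|=\tO(\eps)$. Hence $\|F_{t+1}\|\le\|F_t\|(1-\eta\|F_t\|^2+2\eta)\le2$. Since $\|I-\eta\Gamma_t\|\le1$, Lemma \ref{cubic} shows that the other quantities grow by at most $\tO(\eps/\sqrt d)$ per step. This closes the induction and gives
\begin{equation}\label{step1}
\|F_t\|_\circ+\max_l\|F_t-F_t^l\|_F=\tO(\eps/\sqrt d).
\end{equation}
Also $\Gamma_{t+1}\succeq\Gamma_t-2\eta F_t^\top R_tF_t\succeq(1-\tO(\eps))\Gamma_t-2\eta\Gamma_t^2$. Therefore $\|E_t\|\ge\lambda_{\min}(\Gamma_t)\ge c/\log d$.

\paragraph{Step 2: entering the basin.}
Fix a small $\delta_0>0$. We show that $\|E_{t_0}\|_F\le\delta_0$ for some $t_0\le C_0\log d$, if $C_0$ is large.

Let $\bar L(F)=\frac14\|FF^\top-X^*\|_F^2$. Fix $A$, and call $G$ \emph{good} if (G1) and the bounds of Step 1 hold, including those supplied by Lemma \ref{cubic}. At iterates coming from good initializations, $\nabla L-\nabla\bar L$ and its derivative have norm $\tO(\eps)$. Between any two such iterates, $\nabla L-\nabla\bar L$ is $\tO(\eps)$-Lipschitz.

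A good trajectory has length at most a constant that does not depend on $C_0$. Indeed, rotations fixing $U$ reduce $\bar L$ to a fixed polynomial on $\R^{(r+k)\times k}$. Let $\mathcal V$ be its finite set of critical values. The {\L}ojasiewicz inequality gives $\|\nabla\bar L\|_F\ge c\operatorname{dist}(\bar L,\mathcal V)^\vartheta$ on $\{\|F\|\le2\}$, for some $\vartheta\in[1/2,1)$. Let $\varphi$ be a primitive of $\operatorname{dist}(\cdot,\mathcal V)^{-\vartheta}$. A step with $\|\nabla\bar L\|_F\ge\sqrt\eps$ lowers $\bar L$ by at least $\frac\eta2\|\nabla\bar L\|_F^2$, so its length is at most a constant times the decrease of $\varphi(\bar L)$. Any other step has length $O(\sqrt\eps)$ and changes $\varphi(\bar L)$ by $O(\eps^c)$. Summing proves the length bound.

Let $n_a=K_1^a\lceil\log d\rceil$ for a large integer $K_1$, and let $\rho>0$ be small. Among the first $C/\rho$ windows $[n_a,n_{a+1}]$, one contains a path of length at most $\rho$. At its start, $\|\nabla\bar L\|_F\le2\rho/\eta$. If $Y$ is the difference between $F$ and the nearest factor of $X^*$ in $\R^{d\times k}$, then $\|YY^\top\|_F^2\le2\|E\|_F^2$ by \cite[Lemma 6]{GJZ}. Hence
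\[
\nabla^2\bar L[Y,Y]=\tfrac12\|YY^\top\|_F^2-\tfrac32\|E\|_F^2+4\langle\nabla\bar L,Y\rangle
\le-\tfrac12\|E\|_F^2+4\langle\nabla\bar L,Y\rangle .
\]
So either $\|E_{n_a}\|_F\le\delta_0$, or $\nabla^2\bar L(F_{n_a})$ has an eigenvalue below $-c_0=-c\delta_0^2$. Let $\mathcal S_a$ be the set of good $G$ for which the path in window $a$ has length at most $\rho$ and the second alternative holds. It remains to show that $\mathcal S_a$ has probability $o(1)$.

Put $Q=(d2^{n_a})^C$. Cut $\R^{d\times k}$ into cubes of side $Q^{-4}$, and take a cube that contains some $G^\circ\in\mathcal S_a$. At good iterates, $I-\eta\nabla^2L$ and its inverse have norm at most $3/2$. The third derivative of $L$ is at most $d^C$ for $\|F\|\le3$. So on this cube, the derivative of $G\mapsto F_{n_a}$, the inverse of that derivative, and the second derivative are all bounded by $Q$.

Let $H=\nabla^2\bar L(F^\circ_{n_a})$. It acts as $Y\mapsto YF^\top F$ on matrices whose columns are orthogonal to $U$ and $F=F^\circ_{n_a}$. It therefore has boundedly many distinct eigenvalues, and a spectral gap of constant length within $[-c_0,-c_0/2]$. Let $\Pi$ project onto the eigenvectors below this gap. Choose a unit direction $e$ that the derivative at $G^\circ$ maps into the range of $\Pi$.

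Suppose that $G$ and $G+he$ lie in the cube and in $\mathcal S_a$. The difference $Y_t$ of their trajectories satisfies $\|Y_{n_a}\|_F\ge|h|/(2Q)$, and $Y_{n_a}$ lies in the cone $\|\Pi Y\|_F\ge\|(I-\Pi)Y\|_F$. In the window,
\[
Y_{t+1}=(I-\eta H)Y_t+O(\eta\rho)\|Y_t\|_F .
\]
For small $\rho$, the gap makes the cone invariant, and $\|\Pi Y_t\|_F$ grows by a factor of at least $1+\eta c_0/4$ per step. Since $Y_t$ stays bounded, $|h|\le Q^{-6}$ when $K_1$ is large. By Fubini's theorem, $\mathcal S_a$ fills at most a fraction $1/Q$ of the cube. The Gaussian density varies by a factor of at most two on the cube, so $\mathcal S_a$ has probability at most $2/Q$.

\paragraph{Step 3: from $t_0$ to $t_1$.}
At time $t_0$ we have $c/\log d\le\tau\le\delta_0$ and $\|Z\|_F\le\delta_0$. Write $\mathsf M=I-\eta R$. One step of FGD gives
\begin{equation}\label{ZT}
Z^+=Z-\eta(RXU+XRU)+\eta^2RXRU,\qquad
T^+=\frac{\sqrt\tau\,\mathsf M(\hat T+XUh)}{\sqrt{1+\tau h^\top U^\top XUh}},
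\end{equation}
where $h=\eta(U^\top\mathsf MXU)^{-1}U^\top R\hat T$. The second formula holds because $n_F+\sqrt\tau F^\top Uh$ is a null vector of $U^\top\mathsf MF$.

Put $Y=\Delta[U,Z,\hat T]$ and $\zeta=\|Z\|_F+\|Y\|_F$. Substitute \eqref{schur} into \eqref{ZT}, using
\[
RU=Z+\Delta U,\qquad R\hat T=\tau\hat T+XU(U^\top XU)^{-1}Z^\top\hat T+\Delta\hat T .
\]
For small $\tau+\zeta$, this shows the following.
\begin{itemize}
\item $(Z,\log\tau,\hat T)^+$ is a smooth function of $(Z,\log\tau,\hat T,Y)$, with first and second derivatives bounded independently of $d$.
\item At $Z=Y=0$ it equals $(0,\log\tau+2\log(1-\eta\tau),\hat T)$, which is nonexpansive in $(\log\tau,\hat T)$.
\item The derivative of $Z^+$ in $Z$ is $Z'\mapsto Z'-\eta(Z'\Sigma+X^*Z')$, up to $O(\tau+\zeta)$. Its norm is at most $1-c$.
\item With $O(\cdot)$ denoting coefficient matrices, $Z^+=Z(I-\eta\Sigma)+[U,Z,\hat T]\,O(\zeta)+Y\,O(1)$ and $\hat T^+=\hat T+[U,Z,\hat T]\,O(\zeta)+Y\,O(1)$.
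\end{itemize}

Continue each $F^l_{t_0}$ by FGD with $W^{\{l\}}$ in place of $W$. Let $a_t$ be the maximum of $\|Z\|_\circ$ and all $\|Z-Z^l\|_F$. Let $b_t$ be the maximum of $\|\hat T\|_\circ$ and all $\|\hat T-\hat T^l\|+|\log(\tau/\tau^l)|$. By \eqref{step1}, both are $\tO(\eps/\sqrt d)$ at time $t_0$.

Assume inductively that $a_t\le\tau_t/\sqrt d$, $b_t\le1/\sqrt d$ and $\|Z_t\|\le\tau_t\log^2d$. By \eqref{schur}, $E=\tau\,\Xi H\Xi^\top$, where $\Xi=[U,Z/\tau,\hat T]$ is flat. The matrix $H$ has norm $\tO(1)$ and is a $\tO(1)$-Lipschitz function of $(\Xi,\log\tau)$. Lemma \ref{cubic} gives $\|Y\|_\infty+\|Y-Y^l\|_F=\tO(\eps\tau/\sqrt d)$. Consequently
\[
\|Z_t\|_F\le\delta_0(1-c)^{t-t_0}+\tO(\eps\tau_t),\qquad
\tau_{t+1}=\tau_t(1-\eta\tau_t)^2(1+O(\zeta_t)).
\]
It follows that $\sum_t\tau_t=O(\log d)$ and $\sum_t\zeta_t=O(\delta_0)$. The four properties above also give
\[
a_{t+1}\le(1-c)a_t+C\zeta_tb_t+\tO(\eps\tau_t/\sqrt d),\qquad
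b_{t+1}\le(1+C\zeta_t)b_t+Ca_t+\tO(\eps\tau_t/\sqrt d).
\]
Apply Gronwall's inequality to $b_t+(C/c)a_t$, and then use the first recursion again. We get $b_t=\tO(\eps/\sqrt d)$ and $a_t=\tO(\eps\tau_t/\sqrt d)$. This closes the induction up to $t_1$.

After time $t_0+C\log d$, we have $\|Z_t\|=\tO(\eps\tau_t)$, and the remaining $\zeta_t$ sum to $o(1)$. Hence $1/\tau_t=(2\eta+o(1))t$ for $t\ge\log^2d$. Now \eqref{schur} and \eqref{flat} give the claims about $E_t$. The bound on $b_{t_1}$ gives (b). It also gives (a), because $\hat T$ is a unit vector orthogonal to $U$ and $[G/\sqrt d,U]$ is nearly orthonormal. \qed

\subsection{Proof of Lemma \ref{red}}

By (G1), for every $Y\in\R^{d\times r}$,
\begin{equation}\label{tan}
\|(d\eps\,W\circ(UY^\top+YU^\top))U\|_F\le C\eps\ell\|Y\|_F .
\end{equation}
We have $R^+=R-\eta p^{-1}A\circ(RX^*+X^*R)+O(d^C\|E\|^2)$. So $Y=RU$ satisfies
\[
Y^+=Y-\eta(Y\Sigma+X^*Y)+O(\eps\ell\|Y\|)+O(d^C\|E\|^2).
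\]
By \eqref{schur}, $E=TT^\top+H+O(\|Z\|^2)$, where $H=ZU^\top+UZ^\top-UU^\top ZU^\top$ and $HU=Z$. With \eqref{tan}, this gives $\|E\|\le C\|Y\|+d^C\tau$ when $\|E\|\le d^{-C}$.

Starting at time $t_1/2$, we therefore have $\|Y^+\|_F\le(1-c)\|Y\|_F+d^C\tau^2$ and $\tau^+=\tau(1+O(d^C\tau))$. Hence $\|R_tU\|\le d^C\tau_t^2$ for $t\ge t_1$. Applying \eqref{tan} to the difference of $H$ and $\hat E(T)-TT^\top$ gives the bound on $E-\hat E(T)$. Finally $\|h\|\le d^C\tau^2$ in \eqref{ZT}, which gives the last bound. \qed

\section{Proofs for the finite sample analysis}

We write $O_\gamma$ for bounds that hold up to a factor $d^{C\gamma}$, and $O_\Lambda$ for bounds that hold up to a factor $\Lambda^C$. These exponents $C$ do not depend on $M$, $\gamma$ or $\delta$. We take $\gamma$ so small that every factor $\Lambda^C$ below is less than $\eps^{-1/4}$ and $p^{-1/4}$. If $\theta<1/2$, we also make it less than $(p^2d)^{1/4}$. Throughout, $x=v^2$ and $\bar x=\bar v^2$.

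\subsection{Cavity trajectories}

Let $\Pi_0$ be the orthogonal projection onto $\{u\Omega:\Omega^\top=-\Omega\}$. Define
\[
\cG_0z=z\Sigma+uz^\top u/d+\Pi_0z,\qquad \cG_Wz=\cG_0z+\eps\,(W\circ(uz^\top+zu^\top))u .
\]
The inverse of $\cG_0$ is $z\mapsto z\Sigma^{-1}+uH(u^\top z/d)$ for a bounded linear map $H$. For $|I|\le2d^\gamma$, the operator $\cG_{W^I}-\cG_0$ has norm $O(\eps\ell)$ in $\|\cdot\|_F$ and $O(1)$ in $\|\cdot\|_\infty$, by (G1). So the $j$-th term of the Neumann series for $\cG_{W^I}^{-1}$ is at most $C\min\{C^j,\sqrt d(C\eps\ell)^j\}$ in $\|\cdot\|_\infty$. Since $\eps$ is a negative power of $d$, the inverse is bounded in both norms. Put
\[
z(v;W)=-\eps\,\cG_W^{-1}[v\circ W(v\circ u)],\qquad \cE(v;W)=z\cdot W(v\circ u)+u\cdot W(v\circ z).
\]
When $u^\top v=0$, this $z$ solves $(A\circ\hat E(v))u=0$. With $m=\|v\|^2/d$, equation \eqref{ode} becomes, up to $O(d^{-10})$, the case $I=\emptyset$ of
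\begin{equation}\label{cav}
2\dot v=-P\,[\,v\circ W^Ix+\cE(v;W^I)\,].
\end{equation}

Let $\bar v^I$ solve \eqref{cav} from $v^0$. We consider only times with $\ell s\le c_\star+2\delta$. By compactness and Lemma \ref{ext}, the solutions of \eqref{toda} from $(\xi_j^0,b_j^0)$, $j\notin B$, satisfy $|b|\le K-2$ up to time $c_\star+2\delta$, for a constant $K=K(\delta)$. Call a solution $\bar v$ of \eqref{cav} \emph{regular} on $[0,s]$ if on that interval
\begin{equation}\label{reg}
\|W^I\bar x\|_\infty\le K\ell,\qquad \|W^I(\bar v\circ u)\|_\infty\le d^{2\gamma},\qquad \|\cE(\bar v;W^I)\|_\infty\le\sqrt\eps .
\end{equation}

Let $\bar v$ be regular with $\|\bar v(0)-g\|_\infty\le\sqrt\eps$. Let $\omega_j=1+\|G_j\|$, where $G_j$ is row $j$ of $G$. The projection $P$ changes each entry of $\bar v\circ W^I\bar x$ by at most $C\|\bar v\|\|\bar x\|/d$. A continuity argument therefore gives
\[
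\bar v_j(s)=\bar v_j(0)\exp\Big(-\frac12\int_0^s(W^I\bar x)_j\Big)+O(1/\ell).
\]
The integrals here are bounded, and their root mean square over $j$ is $O(1/\ell)$. With $\bar z=z(\bar v;W^I)$, H\"older's inequality yields
\begin{equation}\label{cons}
|\bar v_j|\le C\omega_j,\qquad \|\bar v-g\|+\|\bar x-g^2\|=o(\sqrt d),\qquad \|\dot{\bar v}\|_\infty\le C\ell^2,\qquad \|\bar z\|_\infty=O_\gamma(\eps).
\end{equation}
Let $\Phi(s,s')$ be the propagator of the linear equation with generator
\[
J=-\tfrac12P\,[\diag(W^I\bar x)+2\diag(\bar v)W^I\diag(\bar v)] .
\]
By (G1), $\|J\|\le C\ell$ and $\|J\|_F\le C\sqrt d$. As the time interval has length $O(1/\ell)$,
\begin{equation}\label{prop}
\|\Phi\|\le C,\qquad \|\Phi-I\|_F\le C\sqrt d/\ell .
\end{equation}
The response to row $l$ is described by $\psi_l(s,s')=\Phi(s,s')P(\bar v(s')\circ w_l)$.

\begin{lemma}[Cavity concentration]\label{conc}
The following hold simultaneously for all $I$ with $|I|\le2d^\gamma$, all $l\in I$, and all $s'\le s$ such that $\bar v=\bar v^I$ is regular on $[0,s]$.
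\begin{enumerate}
\item[(a)] $\langle w_l,\bar x-g^2\rangle=o(\ell)$.
\item[(b)] $\|w_l^\top(\bar v\circ u)\|\le d^\gamma$ and $\|w_l^\top(\bar v\circ\bar z)\|=O_\gamma(\eps)$.
\item[(c)] $\|\psi_l\|_\infty+\max_{j\ne l}|\langle w_j,\bar v(s)\circ\psi_l\rangle|=O_\gamma(\eps)$, and $\langle w_l,\bar v(s)\circ\psi_l\rangle=1+o(1)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix C. We also need a stability estimate for the signal term. Let $\bar v$ be regular, let $I_0\subset I$, and suppose that (b) holds for $l\in I\setminus I_0$. If $\|v-\bar v\|=O_\gamma(1)$, then
\begin{equation}\label{sig}
\|z(v;W^{I_0})-\bar z\|+\|\cE(v;W^{I_0})-\cE(\bar v;W^I)\|=O_\gamma(\eps).
\end{equation}
The same holds with $O_\Lambda$ throughout. Indeed, \eqref{rowcol} gives $\|W^{I_0}(v\circ u)-W^I(\bar v\circ u)\|=O_\gamma(1)$. Next,
\begin{equation}\label{zdiff}
z-\bar z=-\cG_{W^{I_0}}^{-1}\Big\{\eps\big[v\circ W^{I_0}(v\circ u)-\bar v\circ W^I(\bar v\circ u)\big]+(\cG_{W^{I_0}}-\cG_{W^I})\bar z\Big\}.
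\end{equation}
The last term has norm $O_\gamma(\|\bar z\|_\infty)$, because $\eps\|w_l\|_1\le3$. This bounds $z-\bar z$. Applying \eqref{rowcol} to $\bar v\circ\bar z$ then bounds the change in $\cE$.

\begin{lemma}[Inserting rows]\label{ins}
Let $I=I_0\cup S$ be a disjoint union with $|I|\le2d^\gamma$. Let $v$ solve \eqref{cav} for $I_0$ from $v^0$, up to a forcing of size $O(d^{-10})$. Suppose that on $[0,s]$ the trajectory $\bar v=\bar v^I$ is regular and $x_i\le\Lambda$ for $i\in S$. Put
\[
\beta_i=\int_0^sx_i,\qquad \chi=1_{S^c}\circ(v-\bar v),\qquad \chi_1=-\frac12\sum_{i\in S}\int_0^sx_i(s')\psi_i(s,s')\,ds' .
\]
Then $\|\chi-\chi_1\|=O_\Lambda(\eps)$. For $j\notin S$, both $\chi_j$ and $(W^{I_0}x-W^I\bar x)_j$ are $O_\Lambda(\eps)$. For $i\in S$,
\begin{equation}\label{row}
2\dot v_i=-(W^{I_0}x)_i\,v_i+O(1),\qquad -(W^{I_0}x)_i=\ell\,(b_i^0+o(1))+(1+o(1))\beta_i .
\end{equation}
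\end{lemma}
\begin{proof}
By \eqref{prop}, $\|\chi_1\|\le C\ell\sum_i\beta_i$. By Lemma \ref{conc}(c), the vectors $\chi_1$ and $W^I(\bar v\circ\chi_1)$ have entries $O_\Lambda(\eps)$. Let $\chi_2=\chi-\chi_1$, and work while $\|\chi_2\|\le1$. Subtracting the two equations gives
\[
\dot\chi=J\chi-\frac12\sum_{i\in S}x_iP(\bar v\circ w_i)+\text{remainder}.
\]
Up to the factor $-\frac12P$, the remainder has four parts.
\begin{itemize}
\item The nonlinear terms $2\chi\circ W^I(\bar v\circ\chi)+(\bar v+\chi)\circ W^I\chi^2$. By the entrywise bounds above, their norm is $O_\Lambda(\eps+\|\chi_2\|^2)$.
\item The term $\sum_ix_i\,\chi\circ w_i$, and the entries of $\sum_ix_i\,\bar v\circ w_i$ in $I$. These are $O_\Lambda(\eps)$, since $|W_{ij}|\le\eps$.
\item The change in $\cE$. It is $O_\Lambda(\eps)$ by \eqref{sig}.
\item The exchange through $UU^\top$ between the rows in $S$ and the other rows. The two brackets in \eqref{cav} differ by $O_\Lambda(1)$ in norm, so this part is $O_\Lambda(d^{-1/2})$.
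\end{itemize}
Duhamel's formula and \eqref{prop} give $\|\chi_2\|=O_\Lambda(\eps)$. The claims for $j\notin S$ follow.

Now let $i\in S$. We have $\cE(\bar v;W^I)_i=0$, and $P$ changes each entry of the bracket in \eqref{cav} by $O(1)$. With \eqref{sig}, this gives the first equation in \eqref{row}. For the second,
\[
(W^{I_0}x)_i=\langle w_i,\bar x\rangle+2\langle w_i,\bar v\circ\chi_1\rangle+O_\Lambda(\eps),
\]
and we apply Lemma \ref{conc}(a) and (c).
\end{proof}

In the variables $\xi=v_i/\ell$ and $b=-(W^{I_0}x)_i/\ell$, and in the time $\ell s$, equation \eqref{row} reads
\begin{equation}\label{ptoda}
\xi'=\tfrac12b\xi+O(\ell^{-2}),\qquad b=b_i^0+o(1)+(1+o(1))\int\xi^2,\qquad \xi(0)=\xi_i^0+o(1).
\end{equation}
By Gronwall's inequality, $(\xi,b)$ is within $o(1)$ of the solution of \eqref{toda} as long as that solution stays below a fixed constant.

\subsection{Proof of Lemma \ref{blow}}

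\paragraph{The trajectory $\bar v^B$ is regular up to $\ell s=c_\star+2\delta$.}
Suppose that $\bar v^B$ and all $\bar v^{B\cup\{l\}}$, $l\notin B$, are regular on $[0,s]$. Apply Lemma \ref{ins} with $I_0=B$ and $S=\{l\}$. Since $|\bar v_l^B|\le C\ell$, the two trajectories differ by $\tO(1)$ in norm. At row $l$, the three quantities in \eqref{reg} for $\bar v^B$ are then at most
\[
(K-2+o(1))\ell,\qquad d^\gamma+\tO(1),\qquad O_\gamma(\eps).
\]
These bounds come from \eqref{ptoda}, Lemma \ref{conc}(b) and \eqref{sig}, respectively. They hold for every $l\notin B$. Lemma \ref{ins} and \eqref{sig} transfer them to each $\bar v^{B\cup\{l\}}$. So all the inequalities \eqref{reg} are strict, and they persist beyond $s$.

It remains to check $s=0$. By Lemma \ref{pop} and (R), $\|W((v^0)^2-g^2)\|_\infty=\tO(\eps)$ and $\|W(v^0\circ u)\|_\infty=\tO(1)$. This gives the first two inequalities. At $s=0$, the proofs of Lemma \ref{conc}(b) and \eqref{sig} use only these two, so the third follows as above.

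\paragraph{The true trajectory.}
Apply Lemma \ref{ins} with $I_0=\emptyset$ and $S=B$, until $\max_{i\in B}x_i=\Lambda$. The rows outside $B$ stay $O(\ell)$. The claims about $m$ and $\hat E(v)$ follow from \eqref{cons} and \eqref{sig}. By Lemma \ref{ext} and \eqref{ptoda}, the rows in $B$ stay $O(\ell)$ for $\ell s\le c_\star-\delta$.

Take $i$ with $\cT_i\le c_\star+\delta/2$, and let $f=\int\xi^2$ for this row. Shortly before time $\cT_i$, the exact solution has $f$ as large as we wish and $f'\ge f^2/3$. So at some time before $\cT_i$, the solution of \eqref{ptoda} has $f\ge\max(C,16/\delta)$ and $f'\ge f^2/8$. From then on $b\ge f/2$ and $f''\ge ff'/4$, so the inequality $f'\ge f^2/8$ persists. It forces blow-up within time $\delta/2$. Hence the level $\Lambda$ is reached by $\ell s=c_\star+\delta$. \qed

\medskip
We record three consequences of \eqref{row}. For $i\in B$, $|\xi_i^0|$ is bounded below, because $\cT(0,b)=\infty$. Thus $|v_i|\ge c\ell$ on $[0,s_1]$, and $\beta_i/2-C\ell\le\dot x_i/x_i\le2\beta_i+C\ell$. Integrating these inequalities gives
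\begin{equation}\label{s1}
\min_{i\in B}|v_i(s_1)|\ge c\ell,\qquad \max_{i\in B}\int_0^{s_1}\beta_i\le C\log d,\qquad \max_{i\in B}\beta_i(s_1)\ge c\sqrt\Lambda .
\end{equation}

\subsection{Proof of Lemma \ref{take}}

Let $\bar v=\bar v^B$, $y=1_{B^c}\circ v$ and $V=\max_{i\in B}|v_i|$. We compare $y$ with $\bar v$ damped on the neighbors of $B$. Define
\[
\phi_j=\exp\Big(-\frac\eps2\sum_{i\in B}A_{ij}\beta_i\Big),\quad h=1_{B^c}\circ(y-\phi\circ\bar v),\quad
\bar\beta=\sum_{i\in B}\min(\beta_i,\sqrt D),\quad \kappa=\Lambda^{-1/4}\bar\beta .
\]
The function $\bar\beta$ is nondecreasing. For $s\ge s_1$, \eqref{s1} gives $\kappa\ge c\Lambda^{1/4}$. Also $p\bar\beta\le\kappa$ and $\eps\kappa\le d^\gamma\Lambda^{-1/4}$.

\paragraph{The initial error.}
By \eqref{cons} and $\|J\|\le C\ell$, we have $\|\psi_i(s,s')-\bar v(s)\circ w_i\|=\tO(s-s'+\sqrt p)$. At $s=s_1$, the vector $(\phi-1)\circ\bar v$ differs from $-\frac12\sum_i\beta_i\,\bar v\circ w_i$ by $O_\Lambda(\eps+\sqrt p)$ in norm. Lemma \ref{ins} and \eqref{s1} now give
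\[
\|h(s_1)\|\le\tO(1)\sum_{i\in B}\int_0^{s_1}\beta_i+o(1)=O_\gamma(1).
\]

\paragraph{The equations.}
Let $\Pi_i$ be the orthogonal projection onto the vectors that are supported on $N_i$ and orthogonal to the columns of $u$. Since $B$ is independent and $(A\circ\hat E)u=0$, row $i\in B$ of $A\circ\hat E$ equals $\Pi_i(v_iy+zu_i)$. Up to $O(d^{-10})$, equation \eqref{ode} becomes
\begin{align}
2\dot v_i&=\sqrt D\,m\,v_i-\eps\langle y,\Pi_i(v_iy+zu_i)\rangle &&\text{for }i\in B,\label{vi}\\
2\dot y&=-f-\eps\sum_{i\in B}v_i\Pi_i(v_iy+zu_i)+ua &&\text{on }B^c,\label{yy}
\end{align}
where $a\in\R^r$ and $f=y\circ Wy^2+z\cdot\eps A(y\circ u)+u\cdot W(y\circ z)$. Likewise $2\dot{\bar v}=-\bar f+u\bar a$, with $\bar f=\bar v\circ W^B\bar x+\cE(\bar v;W^B)$.

We work on the largest interval $[s_1,s]$ on which
\begin{equation}\label{boot}
\|h\|\le\kappa,\qquad \eps V\le\kappa,\qquad \int_{s_1}^s\bar\beta\le d^{2\gamma},\qquad V^2\le d^{1+2\gamma}.
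\end{equation}
Its length is at most $Cd^{2\gamma}\Lambda^{-1/2}=o(1/\ell)$, so $\bar v$ is regular on it. We show that only the last condition can become tight.

\paragraph{Field estimates.}
We have $1-\phi\le\sum_i\min(1,\eps\beta_i)1_{N_i}$. Therefore
\[
\|1-\phi\|+\|y-\bar v\|=O_\gamma(\bar\beta),\qquad \|y^2-\bar x\|=O_\gamma(\bar\beta+\kappa^2),\qquad
m=\|\bar v\|^2/d+O_\gamma(\eps\kappa).
\]
In particular $m=1+o(1)$. By (G2), $\eps|N_i\cap N_j|\min(1,\eps\beta_i)\le2p\min(\beta_i,\sqrt D)$ for $j\ne i$. So damping the set $N_i$ changes the fields at every row other than $i$ by $O_\gamma(p\bar\beta)$. The vector $h$ changes them by $O_\gamma(\|h\|+\eps\|h\|^2)$.

With \eqref{reg}, it follows that $Wy^2$, $\eps A(y\circ u)$ and $W(v\circ u)$ have entries $O_\gamma(\kappa)$ on $B^c$. With Lemma \ref{conc}(a) and (b), it follows that for $i\in B$,
\begin{equation}\label{star}
\eps(A(\phi\circ\bar v\circ u))_i=e^{-\eps\beta_i/2}\,O_\gamma(1+p\bar\beta),\qquad
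\eps(A(\phi^2\circ\bar x))_i=e^{-\eps\beta_i}\sqrt D\,m+O_\gamma(\kappa).
\end{equation}
In particular, $W(v\circ u)=\eps A(v\circ u)$ has entries $O_\gamma(\kappa)$ on $B$ as well.

Now use \eqref{zdiff} with $I_0=\emptyset$ and $I=B$. The expression in braces has norm $\eps\,O_\gamma(\kappa^2+\bar\beta+V)=O_\gamma(\kappa)$ on $B^c$, and norm $O_\gamma(\kappa^2)$ on $B$. The block of $\cG_W^{-1}$ that maps $B$ to $B^c$ has norm $O_\gamma(\eps)$. Hence $\|(z-\bar z)_{B^c}\|=O_\gamma(\kappa)$ and $\|z_{N_i}\|=O_\gamma(\kappa)$.

On $B^c$, the first terms of $f$ and $\bar f$ differ by
\[
h\circ Wy^2+\phi\circ\bar v\circ W^B(y^2-\bar x)+(\phi-1)\circ\bar v\circ W^B\bar x .
\]
In the other two terms, split $z=\bar z+(z-\bar z)$, and use $\|\bar z\|_\infty=O_\gamma(\eps)$ and $\|y\|_\infty=O_\gamma(\kappa)$. Altogether,
\begin{equation}\label{fdiff}
\|(f-\bar f)_{B^c}\|+\eps\sum_{i\in B}|v_i|\,\|\Pi_izu_i\|=O_\gamma(\bar\beta+\kappa^2).
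\end{equation}

\paragraph{The rows in $B$.}
By (G3), $\|\Pi_iy'-1_{N_i}\circ y'\|\le C\eps\|(A(y'\circ u))_i\|$ for every vector $y'$. So \eqref{vi} and \eqref{star} give
\begin{equation}\label{grow}
2\dot v_i=m\sqrt D\,(1-e^{-\eps\beta_i})\,v_i+O_\gamma(\kappa)(|v_i|+1).
\end{equation}
For large $M$, the integral of the $O_\gamma(\kappa)$ term is $o(1)$. By \eqref{s1}, all $|v_i|$ stay above one. Summing the increments of $\log x_i$ over $i\in B$ gives $\int\bar\beta\le C|B|\log d$. So the third condition in \eqref{boot} is strict.

Equation \eqref{grow} also gives $x_i\le\Lambda+2\sqrt D\beta_i$. If all $\beta_i\le\sqrt D$, then $\eps V\le2$. Otherwise $\kappa\ge\Lambda^{-1/4}\sqrt D$, while $\eps V\le d^\gamma/\sqrt p$. Since $\theta<1/2$, the second condition is strict in both cases.

\paragraph{The rows outside $B$.}
We have $u^\top\dot v=u^\top\dot{\bar v}=0$ and $u^\top\Pi_i=0$. With \eqref{fdiff} and \eqref{grow}, this gives
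\[
\|u(a-\bar a)\|\le C\|(f-\bar f)_{B^c}\|+Cd^{-1/2}\sum_{i\in B}|\dot v_i-\dot{\bar v}_i|=O_\gamma(\bar\beta+\kappa^2).
\]
Subtract the derivative of $\phi\circ\bar v$ from \eqref{yy}. The term containing $\dot\phi$ cancels $\eps\sum_ix_i\Pi_i(\phi\circ\bar v)$, up to the difference between $\Pi_i$ and restriction to $N_i$. That difference is bounded by \eqref{star}. The term $-\eps\sum_ix_i\Pi_ih$ can only decrease $\|h\|$. Also $\|(1-\phi)\circ\dot{\bar v}\|=O_\gamma(\bar\beta)$. Therefore
\[
\frac{d}{ds}\|h\|\le O_\gamma(\bar\beta+\kappa^2)+O_\gamma(1+p\bar\beta)\sum_{i\in B}\eps x_ie^{-\eps\beta_i/2}.
\]
Each summand has integral at most two. Hence $\|h\|=O_\gamma(1+\Lambda^{-1/2}\bar\beta+p\bar\beta)\le\kappa/2$ for large $M$. So the first condition is strict, and the interval ends with $V^2=d^{1+2\gamma}$. \qed

\subsection{Proof of Lemma \ref{freeze}}

By \eqref{clock}, $\lambda_2$ is smaller than every power of $1/d$. In this subsection put $y=\sqrt d\,T$, $Q=DR=A\circ(dE)$ and $\varrho=\|Q\|_F$. For an orthogonal matrix $O$, write $\sqrt d\,FO=[u+z,q]$. Then
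\begin{align}
Q_{jl}&=A_{jl}(u_j\cdot z_l+z_j\cdot u_l+z_j\cdot z_l+q_jq_l),\label{Q}\\
q_j(Qq)_j&=\|Q_j\|^2-z_j\cdot(Q(u+z))_j-u_j\cdot(Qz)_j .\label{id}
\end{align}
For an independent set $S$, symmetry gives $\sum_{i\in S}\|Q_i\|^2\le\varrho^2/2$.

\paragraph{Step 1: an error bound around a large coordinate.}
Suppose that $\|E\|\le d^{-C}$, $A_{ii}=0$, $y_i\ne0$ and $\|y_N\|\le d^\gamma|y_i|$, where $N=N_i$. Choose $O$ to minimize $\|[z_N,q_N]\|_F$. Then $u_N^\top z_N$ is symmetric, $u_N^\top q_N=0$, and $\|z\|\le d^C\|E\|^{1/2}$.

We first compare $q$ with $y$. Some rotation of $\sqrt dF$ equals $[u+z^0,y]$ with $\|z^0\|\le d^C\|E\|$. Solving $u_N^\top q_N=0$ gives, up to sign,
\begin{equation}\label{gauge}
q=\frac{y-(u+z^0)a}{\sqrt{1+\|a\|^2}},\qquad \|a\|\le C\eps\|y_N\| .
\end{equation}
Thus $q_i=(1+o(1))y_i$ and $\|q_N\|\le Cd^\gamma|q_i|$.

Use \eqref{Q} on $N\times N$ together with (G3). Then use it on $\{i\}\times N$, where $q_iq_N$ is orthogonal to $u_Nz_i$. We obtain
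\[
p^2d\,\|z_N\|_F^2\le C(\varrho^2+\|q_N\|^4),\qquad q_i^2\|q_N\|^2+\|z_i\|^2\le C(\varrho^2+\|z_N\|_F^2).
\]
Since $\|q_N\|^4\le Cd^{2\gamma}q_i^2\|q_N\|^2$ and $d^{2\gamma}=o(p^2d)$, these give
\begin{equation}\label{eb}
\|z_N\|_F\le Cd^\gamma\varrho/\sqrt{p^2d},\qquad |q_i|\,\|q_N\|+\|z_i\|\le C\varrho .
\end{equation}

\paragraph{Step 2: the loss becomes negligible.}
Consider the $\lambda_2^{-3/2}$ iterations after $t_2$. By Lemma \ref{red},
\[
y^+=y-(\eta/D)Qy+O(d^C\lambda_2^{5/2}),\qquad \|Qu\|\le d^C\lambda_2^2,\qquad y^\top Qy=\varrho^2+O(d^C\lambda_2^3).
\]
In particular, $\|y\|^2$ stays below $2\lambda_2d^{1+3\gamma}$. Define
\[
\Psi=\|y_{B^c}\|^2+\sum_{i\in B}\min(y_i^2,\lambda_2d).
\]
Initially $\Psi\le2\lambda_2d^{1+\gamma}$. While $\Psi\le3\lambda_2d^{1+\gamma}$, Step 1 applies to each $i\in B$ with $y_i^2>\lambda_2d$. For these $i$, equations \eqref{id}, \eqref{gauge} and \eqref{eb} give
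\[
y_i(Qy)_i\le(1+o(1))\|Q_i\|^2+Cd^\gamma\varrho^2/\sqrt{p^2d}+d^C\lambda_2^3 .
\]
The sum over these $i$ is at most $(\frac12+o(1))\varrho^2+d^C\lambda_2^3$. Since $\Psi$ is concave in $y^2$,
\[
\Psi^+\le\Psi-0.9(\eta/D)\varrho^2+d^C\lambda_2^3 .
\]
So the bound on $\Psi$ persists, and $(\eta/D)\sum_t\varrho_t^2\le3\lambda_2d^{1+\gamma}$.

Let $i_*$ be the row that reached the level $d^{1+2\gamma}$ at time $s_2$. The bounds above show that $y_{i_*}^2$ stays above $\frac12\lambda_2d^{1+2\gamma}$ throughout these iterations. They also show that $\varrho^2\le d^C\lambda_2^{5/2}$ at one of them, say $t_3$.

\paragraph{Step 3: a gradient inequality.}
We claim that
\begin{equation}\label{loj}
\|\nabla L(F)\|_F\ge d^{-C}L(F)^{3/4}\qquad\text{whenever }\|F-F_{t_3}\|_F\le\sqrt{\lambda_2}.
\end{equation}
On this ball $y$ varies by $O(\sqrt{\lambda_2d})$. So Step 1 applies with $i=i_*$, and $\|q\|\le d^C|q_{i_*}|$. For any $l$, use \eqref{Q} on $\{l\}\times(N_l\cap N_{i_*})$. By (G2) and \eqref{eb},
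\begin{equation}\label{eb2}
\|z\|_F\le d^{C_2}\varrho,\qquad A_{jl}|q_jq_l|\le d^{C_2}\varrho\quad\text{for all }j,l,
\end{equation}
for a constant $C_2\ge1$.

Assume $\varrho>0$, and let $S=\{i:q_i^2>d^{4C_2}\varrho\}$. By \eqref{eb2}, $S$ is independent, and $q_j^2\le d^{-2C_2}\varrho$ on the set $N(S)$ of its neighbors. If $S$ is not empty, apply \eqref{Q} and (G3) on $N(S)\times N(S)$. They give a skew-symmetric $\Omega$ with $\|\Omega\|\le d^C\varrho$ and
\[
|S|\,\|(z-u\Omega)_{N(S)}\|_F^2\le\frac{C|S|\varrho^2}{p\min(D|S|,d)}=o(\varrho^2).
\]
Let $\Gamma=\|Q[u+z,q]\|_F=D\sqrt d\,\|\nabla L\|_F$. Then $\|Qu\|_F\le\Gamma+d^C\varrho^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\notin S}u_j\cdot(Qz)_j=\langle Qu,z\rangle-\sum_{i\in S}u_i\cdot(Qz)_i=o(\varrho^2)+O(d^C\varrho\,\Gamma).
\]
Now sum \eqref{id} over $j\notin S$. The left side is at most $d^C\sqrt\varrho\,\Gamma$. The right side is at least $(\frac12-o(1))\varrho^2-d^C\varrho\,\Gamma$. Hence $\Gamma\ge d^{-C}\varrho^{3/2}$, which proves \eqref{loj}.

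\paragraph{Step 4: convergence.}
By (G1), $\nabla^2L\preceq3I$ within distance $d^{-C}$ of a factor of $X^*$. So each step lowers $L$ by at least $\frac\eta2\|\nabla L\|_F^2$. With \eqref{loj},
\[
\|F_{t+1}-F_t\|_F\le d^C\big(L(F_t)^{1/4}-L(F_{t+1})^{1/4}\big).
\]
The remaining path has length at most $d^C\lambda_2^{5/8}=o(\sqrt{\lambda_2})$. Hence it never leaves the ball, and it converges to a point with $\varrho=0$. At the limit, \eqref{eb2} gives $z=0$ and $A\circ qq^\top=0$. So $E_t\to qq^\top/d$, and the support of $q$ is independent.

Finally, $\|E_t\|\ge y_{i_*}^2/d\ge\lambda_2$ for $t\ge t_2$. The upper bound on $\|E_t\|$ follows from Lemma \ref{red} up to $t_3$, and from \eqref{gauge} and \eqref{eb2} afterwards. \qed

\section{Concentration bounds}

\subsection{Standard facts}

We use the inequalities of Bernstein and Hoeffding, and the following four results.
\begin{itemize}
\item A symmetric $d\times d$ matrix with independent centered entries bounded by $\sigma_*$, whose variances have row sums at most $\sigma^2$, has norm at most $C(\sigma+\sigma_*\ell)$ with probability tending to one \cite{BvH}.
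\item Suppose that a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $C$, has mean at least $aI$. Then the sum is at least $aI/2$ except with probability $ne^{-ca}$ \cite{Tropp}.
\item A convex $1$-Lipschitz function of independent variables, each with range of length $\eps$, is sub-Gaussian with parameter $C\eps$ about its mean \cite{BLM}.
\item Suppose that a sum of independent centered variables, each bounded by $o(1/\ell)$, has variance $\sigma^2+o(1)$. For fixed $b>0$, it exceeds $b\ell$ with probability $d^{-b^2/(2\sigma^2)+o(1)}$. The lower bound is Kolmogorov's \cite[Lemma 8.1]{LT}.
\end{itemize}
They give the following events, each with probability tending to one.

\smallskip\noindent\textbf{(G1)}
$\|W\|\le C$, $|N_l|\le2D$ and $\|w_l\|_1\le3\sqrt D$. For columns $a,b$ of $u$, $\|W(a\circ b)\|_\infty\le C\ell$. Also $\|\omega\|_\infty\le C\ell$, $\sum_j\omega_j^8\le Cd$ and $\|\diag(\omega)W\diag(\omega)\|\le C\ell$. The Gram matrix of $[G/\sqrt d,U]$ is $I+\tO(d^{-1/2})$.

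\smallskip\noindent\textbf{(G2)}
Let $\theta<1/2$. For $i\ne j$, we have $|N_i\cap N_j|\le2p^2d$ and $\sum_{l\in N_i\cap N_j}u_lu_l^\top\succeq cp^2d\,I$. Every independent set has at most $3p^{-1}\log d$ elements, by a first moment count.

\smallskip\noindent\textbf{(G3)}
Let $\theta<1/2$ and $1\le|S|\le3p^{-1}\log d$. Let $N=N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and put $n_S=\min(D|S|,d)$. Then $u_N^\top u_N\succeq cn_SI$, and for all $z$,
\[
\sum_{j,l\in N}A_{jl}(u_j\cdot z_l+z_j\cdot u_l)^2\ge c\,p\,n_S\min_{\Omega^\top=-\Omega}\|(z-u\Omega)_N\|_F^2 .
\]
The minimum is attained at $\Omega=0$ when $u_N^\top z_N$ is symmetric.

To prove (G3), fix $S$ and reveal the entries in its rows. Each other vertex joins $N$ independently, with probability of order $n_S/d$. This gives the first claim except with probability $re^{-cn_S}$. The entries within $N$ are still unrevealed. On the subspace where $u_N^\top z_N$ is symmetric, the quadratic form has mean $p\|u_Nz_N^\top+z_Nu_N^\top\|_F^2\ge cpn_S\|z_N\|_F^2$. So the second claim fails with probability at most $rd\,e^{-cpn_S}$. Since $pn_S/(|S|\log d)\to\infty$ uniformly, a union bound over $S$ applies.

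\smallskip\noindent\textbf{(R)}
Let $\log d\le\mathcal N\le D$. For each $l$, take at most $e^{\mathcal N}$ vectors $f$ and matrices $H$, determined by $G$ and $W^{\{l\}}$. Then, simultaneously for all of them,
\begin{gather*}
|\langle w_l,f\rangle|\le C\min\Big\{\sqrt{\mathcal N/d}\,\|f\|+\eps\mathcal N\|f\|_\infty,\ \eps\sqrt{\mathcal N}\,\|f\|\Big\},\\
\Big|w_l^\top Hw_l-\frac{1-p}{d}\operatorname{tr}H\Big|\le C\eps\sqrt{\mathcal N}\,\|H\| .
\end{gather*}
The first line is Bernstein's and Hoeffding's inequalities. For the second, write the symmetric part of $H$ as $H_+-H_-$ with $H_\pm\succeq0$, and apply convex concentration to $\|H_\pm^{1/2}w_l\|$.

\subsection{Proof of Lemma \ref{ext}}

The quantities $\xi_j^0$ and $b_j^0$ are polynomials in $\nu$ of degree at most two. Their coefficients are bounded uniformly in $j$, by Bernstein's inequality. It is therefore enough to treat each $\nu$ in an arbitrarily fine finite net.

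For fixed $\nu$, the vector $g$ is standard Gaussian. With probability tending to one, $\sum_jg_j^4=(3+o(1))d$ and $\max_j|\xi_j^0|\le\sqrt2+o(1)$. Likewise, for each fixed $\xi\in(0,\sqrt2)$, the set $J_\xi=\{j:|\xi_j^0|\ge\xi\}$ has $d^{1-\xi^2/2+o(1)}$ elements. Condition on such a $g$. Then $\ell b_j^0$ has variance $3+o(1)$, so $\pm b_j^0\ge b$ has probability $d^{-b^2/6+o(1)}$.

It follows that the expected number of rows with $(\xi_j^0)^2/2+(b_j^0)^2/6\ge a$ is at most $d^{1-a+o(1)}$. Two rows share only one entry of $W$, whose effect on $b_j^0$ is $o(1)$. So for $a<1$, the expected number of observed entries among such rows is at most $p\,d^{2(1-a)+o(1)}$.

Taking $a>1$ proves the first claim. By homogeneity of $\cT$, it also gives $\min_j\cT_j\ge c_\star-o(1)$. Every row in $B$ satisfies $(\xi_j^0)^2/2+(b_j^0)^2/6\ge c_\star^2/(c_\star+3\delta)^2\ge1-\gamma/2$. So taking $a=1-2\gamma/3$ proves the claims about $B$.

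Finally, fix $\xi,b>0$ with $\xi^2/2+b^2/6<1$ and $\cT(\xi,b)$ as close to $c_\star$ as we wish. By Bernstein's inequality, the columns in $J_\xi$ contribute $o(1)$ to every $b_j^0$. The contributions of the other columns are independent over $j\in J_\xi$. Since $|J_\xi|d^{-b^2/6}$ grows polynomially, some $j\in J_\xi$ has $b_j^0\ge b-o(1)$. Monotonicity of $\cT$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{conc}}

Fix $l$. Consider the solutions of \eqref{cav} for all sets $I\ni l$ with $|I|\le2d^\gamma$, started from all vectors in the family of Lemma \ref{pop}(b). Take $\nu$, $s$ and $s'$ in grids of mesh $d^{-10}$. Keep a solution up to time $s$ if it starts within $\sqrt\eps$ of $G\nu$ entrywise and satisfies \eqref{reg} with doubled bounds. This collection is determined by $G$ and $W^{\{l\}}$. The logarithm of its size is $\mathcal N=O(d^\gamma\log d)$.

Suppose that $\bar v^I$ is regular. Within distance one of $\bar v^I$, the map $v\mapsto v\circ W^Iv^2$ is $C\ell^2$-Lipschitz. Apply Gronwall's inequality and \eqref{sig} with $I_0=I$, a case that needs no concentration. Since $e^{C\ell}=d^{o(1)}$, the solution started from $v^l$ stays within $O_\gamma(\eps)$ of $\bar v^I$. It therefore belongs to the collection. Its $\bar z$ and $\Phi$ are also within $O_\gamma(\eps)$ of those of $\bar v^I$. As $\|w_l\|\le C$, it suffices to prove the claims for members of the collection.

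Claim (b) follows from the first bound in (R) and \eqref{cons}.

For (c), apply Hoeffding's bound in (R) to the rows of $\Phi P\diag(\bar v(s'))$ and of $W^{\{l\}}H$, where $H=\diag(\bar v(s))\Phi P\diag(\bar v(s'))$. The single entry of $w_j$ that $W^{\{l\}}$ omits contributes $O_\gamma(\eps)$. Then apply the quadratic bound in (R) to $H$. By \eqref{cons} and \eqref{prop},
\[
\frac1d\operatorname{tr}H=\frac1d\langle\bar v(s),\bar v(s')\rangle+O\Big(\frac{\|\Phi P-I\|_F\,\|\omega^2\|}{d}\Big)=1+o(1).
\]

Claim (a) needs a finer union bound. Take two members $\bar v,\bar v'$ with the same $\nu$ and with sets $I,I'$. By \eqref{reg}, the rows in $I\cup I'$ contribute $O_\gamma(1)$ to the norm of the difference of their equations. The terms $\cE$ contribute $O(\sqrt{\eps d})$. Hence
\[
\frac{d}{ds}\|\bar v-\bar v'\|\le C\ell^2\|\bar v-\bar v'\|+O_\gamma(\sqrt{\eps d}),
\]
and so $\|\bar x-\bar x'\|=O_\gamma(\sqrt{\eps d})$. By (R), $\langle w_l,\bar x-\bar x'\rangle=O_\gamma(\sqrt\eps)=o(1)$ for all such pairs.

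It is thus enough to treat one member for each grid point $(\nu,s)$. For these members, (R) applies with $\mathcal N=O(\log d)$. Since $\|\bar x-(G\nu)^2\|=o(\sqrt d)$ by \eqref{cons}, the resulting bound is $o(\ell)$. \qed

\end{document}
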